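# Near-Optimal Oracle Complexity of Sampling in Kernel Stein Discrepancy via a Single Self-Interacting Particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtual Particle SVGD (Das and Nagaraj, 2023) evaluates the gradient of a smooth potential at $N$ points and returns particles whose law has Kernel Stein Discrepancy (KSD) $O(d^{1/3}/N^{1/6})$ to a subgaussian target. We show that, for the law of an output particle, the exponent $1/6$ can be raised to $1$ and no further. We construct a sampler, SP-SVGD, in which one particle follows a Gaussian random vector field and its own past positions act as virtual particles. Without convexity or isoperimetry, its output law has KSD at most $\epsilon$ after $O(d/\epsilon)$ expected gradient queries. This is a *quadratic improvement* in $\epsilon$ over the best previous guarantees, which pass through the Fisher information and cannot beat $\epsilon^{-2+o(1)}$. Conversely, for the inverse multiquadric kernel, every algorithm needs $\tilde\Omega(1/\epsilon)$ queries in each fixed dimension $d\ge2$, and no polynomial dependence on $d$ permits a smaller exponent. The same lower bound holds for Gaussian and Matérn kernels when the output may not be much farther from the target in KL divergence than the initialization. An example shows that these kernels need some such restriction.

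## 1 Introduction

We study the number of gradient evaluations needed to sample approximately from a density $\pi^\star\propto e^{-F}$ on $\mathbb R^d$, where $F$ is smooth but not convex. Accuracy in total variation can cost exponentially many evaluations in this setting, so one asks for approximate stationarity instead. The theory of Stein Variational Gradient Descent (SVGD) [2] measures stationarity by the Kernel Stein Discrepancy.

Das and Nagaraj [1] obtained polynomial guarantees in this metric for a finite-particle variant of SVGD called VP-SVGD. For subgaussian targets, $O(d^2/\epsilon^6)$ virtual particles suffice for the law of each output particle to have KSD at most $\epsilon$. They left minimax lower bounds as an open problem. Later analyses of ordinary SVGD [3, 4] reach KSD of order $n^{-1/2}$ with $n$ particles and at least $n^2$ iterations.

For the law of one sample, the strongest guarantees we know of come from the relative Fisher information $\mathsf{FI}$, since $\mathsf{KSD}\lesssim\sqrt{\mathsf{FI}}$. Averaged Langevin Monte Carlo attains $\sqrt{\mathsf{FI}}\le\epsilon$ with order $\epsilon^{-4}$ queries [5]. The proximal sampler needs order $\epsilon^{-2}$ queries [6, 7], and this exponent is optimal for $\mathsf{FI}$ [8].

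These upper bounds rest on a descent inequality, which controls a sum of *squared* discrepancies. We use dynamics that accumulate the Stein field in a momentum variable, and we bound the *sum of the fields* itself. This gives the rate $1/N$, which we then show to be essentially optimal.

### 1.1 Contributions

| Result | Algorithm | Oracle Complexity |
|---|---|---|
| Das and Nagaraj [1] | VP-SVGD, subgaussian $\pi^\star$ | $d^2/\epsilon^6$ |
| Liu et al. [4, Theorem 3] | SVGD | $\mathrm{poly}(d)/\epsilon^6$ |
| Balasubramanian et al. [5] | Langevin Monte Carlo | $d^2/\epsilon^4$ |
| Chewi and Wibisono [6] | Proximal sampler | $\tilde O(d^{3/2}/\epsilon^2)$ |
| **Theorem 1** | **SP-SVGD** | $d/\epsilon$ |
| **Theorem 2** | **Any sampler, fixed $d\ge2$** | $\tilde\Omega(1/\epsilon)$ |

*Table 1: Distinct gradient queries needed for the law of one output to have KSD at most $\epsilon$. The upper bounds take the initial KL divergence to be $O(d)$. The first two works also control empirical measures. The power of $d$ in [6] is improved in [7].*

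**A Sampler with Rate $1/N$.** Theorem 1 applies to smooth targets and to all bounded kernels with bounded, continuous mixed derivatives. Its constants are explicit and do not involve the tails of the target.

**A Matching Lower Bound.** Theorem 2 applies to all randomized adaptive algorithms, even if they see function values. It determines the optimal power of $\epsilon$, both in fixed dimension and in the high-dimensional scaling of [1].

**A Zero-Query Example.** Under the kernel decay assumed in [1] and for $d\ge3$, a law that does not depend on the target can have arbitrarily small KSD (Proposition 2). This explains the KL requirement in our problem setup.

### 1.2 Technical Challenges

**Avoiding Monte Carlo Error.** Averaging $N$ independent virtual particles leaves an error of order $N^{-1/2}$. We give the particle and its velocity field an exact joint invariant law. Their KL divergence to this law never increases. This keeps the *mean* of the field bounded for all time, however large its fluctuations become.

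**Ruling Out Cancellation.** A Fisher information bound forbids large local probability currents. A KSD bound only restricts their smoothed averages, so an algorithm might cancel one error with another. We construct an RKHS vector field whose Stein transform is almost nonnegative everywhere, and is positive throughout a large region surrounding a hidden well.

## 2 Notation and Problem Setup

We write $\mathcal B(x,r)$ for a closed ball, $\mathcal B(r)=\mathcal B(0,r)$, $[T]=\{1,\dots,T\}$ and $p_\pm=\max\{\pm p,0\}$. The density of $\mathcal N(0,tI)$ is $\phi_t$. Let $k$ be a positive definite kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H_0$, and let $\mathcal H=\mathcal H_0^d$. As in [1], set
$$h(\cdot,y)=k(\cdot,y)\nabla F(y)-\nabla_2k(\cdot,y),\qquad h_\nu=\int h(\cdot,y)\,d\nu(y).$$
The Stein operator is $\mathcal Tg=\nabla\cdot g-\langle\nabla F,g\rangle$. It satisfies $\mathcal Tg(y)=-\langle g,h(\cdot,y)\rangle_{\mathcal H}$ for $g\in\mathcal H$.

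**Definition 1 (Kernel Stein Discrepancy).** If $\int\|\nabla F\|\,d\nu<\infty$, then
$$\mathsf{KSD}(\nu)=\sup_{\|g\|_{\mathcal H}\le1}\mathbb E_\nu[\mathcal Tg]=\|h_\nu\|_{\mathcal H}.$$
Otherwise we set $\mathsf{KSD}(\nu)=\infty$.

An algorithm knows $k$, the constants in Section 5, and an initial law $\mu_0$ with $\mathsf{KL}(\mu_0\|\pi^\star)\le\Delta$. Its cost is its worst-case expected number of queries. All other computation is free, including following the flow of a known vector field. Our algorithm queries only $\nabla F$. The lower bound also allows queries to the unnormalized potential $F$.

**Definition 2 ($\epsilon$-Sampler).** An algorithm is an $\epsilon$-sampler for a class of targets if, for each target in the class, the law $\nu$ of its output satisfies
$$\mathsf{KSD}(\nu)\le\epsilon\qquad\text{and}\qquad\mathsf{KL}(\nu\|\pi^\star)\le4\Delta.$$

As in [5–8], $\nu$ is the unconditional law. The constant $4$ plays no special role in the lower bound. Since KSD is convex, a bound on the expected KSD of a conditional law, or of an empirical measure, implies the same bound for the unconditional law of a draw from it.

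**Organization:** Section 3 reviews VP-SVGD and Section 4 derives SP-SVGD. Sections 5 and 6 contain the assumptions and results. Section 7 outlines the proofs, which are given in full in Appendices A–C.

## 3 Background on Virtual Particle SVGD

Population-limit SVGD pushes its current law $\mu_t$ forward by $I-\gamma h_{\mu_t}$. VP-SVGD replaces $h_{\mu_t}$ by an average of fields $h(\cdot,y)$ over a fresh batch of virtual particles $y\sim\mu_t$. Each virtual particle needs one gradient evaluation and is then discarded.

Up to a variance term, one step reduces the KL divergence by about $\gamma\,\mathsf{KSD}^2(\mu_t)$. Telescoping over $T$ steps therefore gives a KSD bound of order $\sqrt{\Delta/(\gamma T)}$, even with infinite batches. A rate of $1/T$ calls for a different mechanism.

## 4 Algorithm and Intuition

Fix an orthonormal basis $(e_j)$ of $\mathcal H_0$ and let $V=\mathrm{span}(e_1,\dots,e_m)^d$. Let $P$ be the orthogonal projection of $\mathcal H$ onto $V$, and let $\mathcal N_V$ be the standard Gaussian law on $V$. The number of queries will not depend on $m$.

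Consider a particle $x\in\mathbb R^d$ and a vector field $v\in V$ evolving by
$$\dot x=v(x),\qquad \dot v=-Ph(\cdot,x).\tag{1}$$
For the constant kernel these are Hamilton's equations. In general they form a thermostat of the type introduced in [10], and they preserve
$$\Pi=\pi^\star\otimes\mathcal N_V.$$
Start from $\mu_0\otimes\mathcal N_V$. The law of $v$ then stays within KL divergence $\Delta$ of $\mathcal N_V$, which forces $\|\mathbb Ev\|_{\mathcal H}\le\sqrt{2\Delta}$. But at time $t$ we have $\mathbb Ev=-tPh_{\bar\nu}$, where $\bar\nu$ is the time-averaged law of $x$. Hence $\|Ph_{\bar\nu}\|_{\mathcal H}\le\sqrt{2\Delta}/t$.

Following (1) exactly would take a continuum of gradient queries. We therefore run its two equations alternately, switching at random times chosen to preserve $\Pi$. Let
$$p(x,v)=\langle v,h(\cdot,x)\rangle_{\mathcal H}=\langle v(x),\nabla F(x)\rangle-\nabla\cdot v(x).$$
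The process has two modes:
$$\begin{array}{llll}
\textsf{move}:&\dot x=v(x),&\dot v=0,&\text{switch to }\textsf{rest}\text{ at rate }p_+(x,v);\\
\textsf{rest}:&\dot x=0,&\dot v=-Ph(\cdot,x),&\text{switch to }\textsf{move}\text{ at rate }p_-(x,v).
\end{array}\tag{2}$$

> **Algorithm 1: Single Particle SVGD (SP-SVGD)**
>
> **Input:** number of epochs $T$, mean epoch length $\gamma$, subspace $V$, initial law $\mu_0$.
>
> 1. Independently draw $x_0\sim\mu_0$, $v_0\sim\mathcal N_V$ and $S\sim\mathsf{Uniform}([T])$.
> 2. For $t=1,\dots,S$, draw a mode uniformly at random. Run (2) from $(x_{t-1},v_{t-1})$ for an independent exponential time of mean $\gamma$. Call the final position, field and mode $(x_t,v_t,s_t)$.
> 3. If $s_S=\textsf{rest}$, output $x_S$. Otherwise return to step 1 with fresh randomness.

**Virtual Particles.** If the particle has rested at points $y_i$ for durations $\tau_i$, its field is $v_0-\sum_i\tau_iPh(\cdot,y_i)$. The points $y_i$ play the role of virtual particles, and their contributions are kept for the whole run.

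**Exact Simulation.** We simulate (2) by Poisson thinning. Query $\nabla F(x)$ at the start of each epoch, and let $y$ denote the most recently queried point. In mode $\textsf{move}$, query again whenever $\|x-y\|$ reaches $L^{-1/2}$, where $L$ is the Lipschitz constant of $\nabla F$. Propose switches at the rate
$$\bar r=\Big(\langle v(x),\nabla F(y)\rangle-\nabla\cdot v(x)+\sqrt L\,\|v(x)\|\Big)_+ .$$
Since $\|\nabla F(x)-\nabla F(y)\|\le\sqrt L$,
$$p_+\le\bar r\le p_++2\sqrt L\,\|v(x)\|.\tag{3}$$
At each proposal, query $\nabla F(x)$ and accept with probability $p_+/\bar r$. In mode $\textsf{rest}$ we have $x=y$, so no queries are needed.

## 5 Assumptions

The first four assumptions follow [1]. We do not need the kernel decay or the compactly supported initialization used there.

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz and $\|\nabla F(0)\|\le\sqrt L$.

**Assumption 2 (Growth).** $\pi^\star(x)\le\exp(d_2-d_1\|x\|^\alpha)$ for some $\alpha,d_1,d_2>0$.

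**Assumption 3 (Bounded Kernel).** The kernel $k$ has continuous mixed derivatives $\partial_{x_i}\partial_{y_j}k$. There are $B_0,B_1>0$ with $\|k(\cdot,y)\|_{\mathcal H_0}\le B_0$ and $\|\nabla_2k(\cdot,y)\|_{\mathcal H}\le B_1$ for all $y$.

Under Assumption 3, $\mathcal H$ is separable and its elements are bounded, Lipschitz and $C^1$ [19, Section 4.3].

**Assumption 4 (Initialization).** $\mathsf{KL}(\mu_0\|\pi^\star)\le\Delta$, where $\Delta\ge1$.

The last assumption is used only for the lower bound.

**Assumption 5 (Radial Kernel).** $k(x,y)=\int e^{-u\|x-y\|^2}\,d\rho(u)$ for a nonzero finite measure $\rho$ on $(0,\infty)$ with finite first moment.

This covers Gaussian kernels, Matérn kernels of order greater than one, and inverse multiquadric (IMQ) kernels $(c^2+\|x-y\|^2)^{-\beta}$ with $c,\beta>0$. It implies Assumption 3 with $B_0=O(1)$ and $B_1=O(\sqrt d)$.

## 6 Results

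### 6.1 SP-SVGD

Throughout, let
$$\xi=B_1+2B_0\sqrt{L(\Delta+d)}.$$

**Theorem 1 (Convergence of SP-SVGD).** *Let Assumptions 1–4 hold. Take $T\ge8\Delta$, $\gamma=1/\xi$, and $m$ large enough to satisfy (11), a condition involving only known quantities. Then SP-SVGD makes at most $40T$ gradient queries in expectation, and its output law $\nu$ satisfies*
$$\mathsf{KSD}(\nu)\le\frac{6\xi\sqrt\Delta}{T},\qquad\mathsf{KL}(\nu\|\pi^\star)\le4\Delta.$$

**Oracle Complexity.** SP-SVGD is thus an $\epsilon$-sampler of cost $O(\Delta+\xi\sqrt\Delta/\epsilon)$. When $\Delta=O(d)$, $L,B_0=O(1)$, $B_1=O(\sqrt d)$ and $\epsilon\le1$, this is $O(d/\epsilon)$.

**Comparison with Prior Works.** The reduction of [6] makes order $L\Delta/\epsilon^2$ calls to a log-concave sampler. Theorem 1 would gain a factor $1/\epsilon$ over it even if each call had constant cost. Together with [8], it shows that stationarity in KSD is strictly cheaper than stationarity in Fisher information.

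Assumption 2 serves only to select $m$, which may be very large. For translation-invariant kernels, polynomially many features suffice.

**Proposition 1 (Random Features).** *Let Assumptions 1, 3 and 4 hold, let $k$ be translation invariant, and let $T\ge8\Delta$. A version of SP-SVGD on a random space of dimension at most $2dT^4$ satisfies the conclusions of Theorem 1, with $6$ replaced by $11$.*

### 6.2 Lower Bound

**Theorem 2 (Query Lower Bound).** *Let Assumption 5 hold. There are constants $\lambda_0,C_0$, depending only on $\rho$, with the following property. Let $d\ge2$ and $0<\epsilon\le e^{-\lambda_0d}$. Consider the targets satisfying Assumptions 1, 2 and 4 with*
$$L=1,\quad\alpha=2,\quad d_1=\tfrac14,\quad d_2=d\,\epsilon^{-2/d},\quad\mu_0=\mathsf{Uniform}(\mathcal B(\sqrt d)),\quad\Delta=C_0\log(1/\epsilon).\tag{4}$$
*Every $\epsilon$-sampler for this class has cost at least*
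$$\frac1\epsilon\left(\frac{d}{\log(1/\epsilon)}\right)^{2d}.$$
*For IMQ kernels with $0<\beta<1$, this remains true without the KL requirement of Definition 2.*

**Corollary 1 (The Optimal Exponent Is One).** *Let Assumption 5 hold.*

1. *For fixed $d\ge2$ and $\epsilon\to0$, the optimal cost on the class (4) is $\tilde\Theta(1/\epsilon)$.*
2. *For each $\eta<1$ there are constants $M_1,M_2$ such that no family of $\epsilon$-samplers has cost $\mathrm{poly}(d)\,\epsilon^{-\eta}$ when $d_2=M_1d$, $\Delta=M_2d$, and the remaining parameters are as in (4).*

*Proof.* For the first claim, Theorem 1 gives cost $O(\epsilon^{-1}\log(1/\epsilon))$, and Theorem 2 gives the lower bound.

For the second, fix $\lambda\ge\lambda_0$ with $2\lambda^{-1}\log\lambda<1-\eta$, and set $\epsilon=e^{-\lambda d}$. Then (4) reads $d_2=e^{2\lambda}d$ and $\Delta=C_0\lambda d$. The lower bound equals $\epsilon^{-1+2\lambda^{-1}\log\lambda}$, which exceeds $\mathrm{poly}(d)\,\epsilon^{-\eta}$ as $d\to\infty$. ∎

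The KL requirement cannot simply be dropped for the kernels considered in [1].

**Proposition 2 (A Zero-Query Example).** *Let Assumptions 1 and 3 hold, let $d\ge3$, and suppose $0\le k(x,y)\le A_1/(1+\|x-y\|^2)$. Then*
$$\nu_M=\frac1M\sum_{j=1}^M\mathcal N(0,4^jI)$$
*satisfies $\mathsf{KSD}^2(\nu_M)\le C/M$, where $C$ depends only on $d,L,A_1$.*

Gorham and Mackey [9] discovered this phenomenon for faster-decaying kernels. Spreading the mass over many scales extends it to inverse quadratic decay.

## 7 Proof Sketch

**Upper Bound.** Let $\mathsf U$ be the uniform law on the two modes. We analyze one attempt of Algorithm 1, extended to $T$ epochs, in the setting of Theorem 1.

**Lemma 1 (Invariance).** *The process (2) is non-explosive and preserves $\Pi\otimes\mathsf U$.*

Resampling the mode removes its bias and lowers the KL divergence accordingly. Since at most $\Delta$ can be lost, the particle must rest for a constant fraction of the time.

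**Lemma 2 (Entropy Bounds).** *For all $t$, $\mathsf{KL}(\mathrm{Law}(x_t,v_t)\|\Pi)\le\Delta$. Moreover, $q:=\mathbb P(s_S=\textsf{rest})\ge1/4$ and $\mathsf{KL}(\nu\|\pi^\star)\le4\Delta$.*

Switching rates can be large away from equilibrium. However, every switch to $\textsf{rest}$ occurs at $p>0$, so the return rate starts at zero. This limits the number of switches.

**Lemma 3 (Cost of an Epoch).** *Each epoch uses at most $10$ queries in expectation.*

Theorem 1 then follows from the identity $\mathbb Ev_T=-\gamma Tq\,Ph_\nu$.

**Lower Bound.** Following the bump strategy of Chewi et al. [8], we hide a well in a large flat region. Choose $u_0>0$ with $\rho([u_0,2u_0])>0$, and set
$$a=\max\{1,u_0^{-1/2}\},\qquad\ell=\log\frac1\epsilon,\qquad\lambda=\frac\ell d,\qquad b=4a\sqrt\ell,\qquad\sigma=\frac{e^\lambda}{\lambda},\qquad R=\sigma\sqrt d.$$
Define
$$U(x)=\tfrac12(\|x\|-R)_+^2,\qquad w(r)=\min\{r,\,b,\,(4b-r)_+\},\qquad W(x)=-\int_{\|x\|}^\infty w(r)\,dr.$$
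The hard potentials are $U$ and
$$F_\theta=U+W(\cdot-\theta),\qquad\theta\in\Theta:=\{\theta:4b\le\|\theta\|\le R/2\}.$$
In the lower bound, $C$ denotes constants depending only on $\rho$, and $\lambda\ge\lambda_0$ is sufficiently large.

**Lemma 4 (Stein Certificate).** *For each $\theta\in\Theta$ there is $g_\theta\in\mathcal H$ with $\|g_\theta\|_{\mathcal H}\le C^d\lambda^{(d+1)/2}$ such that, for the potential $F_\theta$ and all $x$,*
$$\mathcal Tg_\theta(x)\ge\frac\epsilon2\Big(\frac\lambda{60}\Big)^d\,\mathbf 1\{x\in\mathcal B(2R)\setminus\mathcal B(\theta,4b)\}-2\epsilon.$$

**Lemma 5 (Localization).** *Let $\pi^\star\propto e^{-F_\theta}$ and $\Delta=(48a^2+1)\ell$. Suppose that $\mathsf{KL}(\nu\|\pi^\star)\le4\Delta$, or that $k$ is an IMQ kernel with $0<\beta<1$ and $\mathsf{KSD}(\nu)\le\epsilon$. Then $\nu(\mathcal B(2R))\ge3/4$.*

These lemmas force an accurate sampler to land in the well with probability at least $1/2$. Finding the well is an unstructured search problem.

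## 8 Conclusion

The optimal power of $1/\epsilon$ for drawing a sample whose law has KSD at most $\epsilon$ is one. Our upper bound concerns the unconditional law, and we do not claim it for the conditional laws or empirical measures also studied in [1]. It counts gradient queries rather than arithmetic operations. We have not determined the optimal dependence on $d$ and $\Delta$, and our lower bound does not cover $d=1$.

## A Preliminaries

We use the Donsker–Varadhan inequality
$$\mathbb E_\mu[\psi]\le\mathsf{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}[e^\psi].\tag{5}$$

**Lemma 6 (Subgaussian Squares).** *Suppose a random vector $X\in\mathbb R^n$ satisfies $\mathbb Ee^{\langle u,X\rangle}\le e^{c\|u\|^2/2}$ for all $u$. Then $\mathbb Ee^{\|X\|^2/(4c)}\le2^{n/2}$. Under Assumption 1, this applies to $X=\nabla F(x)$ with $x\sim\pi^\star$ and $c=L$.*

*Proof.* For the first claim, integrate the hypothesis over $u\sim\mathcal N(0,I/(2c))$.

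The second claim is known [17]. Smoothness gives
$$e^{-F(x-u)}\ge e^{-F(x)+\langle u,\nabla F(x)\rangle-L\|u\|^2/2},$$
and integrating in $x$ yields the hypothesis. ∎

## B Analysis of SP-SVGD

### B.1 Invariance: Proof of Lemma 1

In both modes,
$$\|\dot x\|\le B_0\|v\|_{\mathcal H},\qquad\|\dot v\|_{\mathcal H}\le B_1+B_0(\sqrt L+L\|x\|).$$
By Grönwall's inequality, all trajectories from a given state stay in one compact set on each bounded time interval. The rates are continuous, so there are almost surely finitely many switches in that interval.

Write $z=(x,v)$. For a mode $s$, let $\bar s$ be the other mode, $\Phi^s_t$ the flow of mode $s$, and $r_s$ the rate of leaving it. The density of $\Pi$ is proportional to $e^{-F(x)-\|v\|_{\mathcal H}^2/2}$. We compute how its logarithm, plus the log-Jacobian, changes along each flow.

- In mode $\textsf{move}$, for fixed $v$, the flow is a $C^1$ diffeomorphism in $x$. The rate of change is $-\langle\nabla F,v\rangle+\nabla\cdot v=-p$.
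- In mode $\textsf{rest}$, for fixed $x$, the flow is a translation in $v$. The rate of change is $\langle v,Ph(\cdot,x)\rangle_{\mathcal H}=p$.

In both cases the rate equals $r_{\bar s}-r_s$. A change of variables therefore gives, for $\psi\ge0$,
$$\int\psi(\Phi^s_tz)\,e^{-\int_0^tr_s(\Phi^s_uz)\,du}\,d\Pi(z)=\int\psi(z)\,e^{-I_t(z,s)}\,d\Pi(z),\tag{6}$$
where $I_t(z,s)=\int_0^tr_{\bar s}(\Phi^s_{-u}z)\,du$.

Start the process from $\Pi\otimes\mathsf U$. Restrict its law at time $t$ to the event of at most $n$ switches, and let $f^n_t$ be the density of this measure with respect to $\Pi\otimes\mathsf U$. By (6), $f^0_t=e^{-I_t}\le1$. Decomposing according to the last switch and applying (6) again,
$$f^{n+1}_t(z,s)=e^{-I_t(z,s)}+\int_0^tf^n_{t-u}(\Phi^s_{-u}z,\bar s)\,\partial_uI_u(z,s)\,e^{-I_u(z,s)}\,du.$$
By induction, $f^n_t\le1$ for every $n$. Letting $n\to\infty$, the law at time $t$ is dominated by $\Pi\otimes\mathsf U$. Both are probability measures, so they are equal. ∎

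### B.2 Entropy Bounds: Proof of Lemma 2

Let $D_t=\mathsf{KL}(\mathrm{Law}(x_t,v_t)\|\Pi)$ and $q_t=\mathbb P(s_t=\textsf{rest})$. Then $D_0\le\Delta$, and
$$D_t+2(q_t-\tfrac12)^2\le\mathsf{KL}\big(\mathrm{Law}(x_t,v_t,s_t)\,\|\,\Pi\otimes\mathsf U\big)\le D_{t-1}.\tag{7}$$
The left inequality combines superadditivity of KL against a product measure with Pinsker's inequality. The right one is data processing together with Lemma 1.

It follows that $D_t\le\Delta$ and $\sum_{t\le T}(q_t-\frac12)^2\le\Delta/2$. By Cauchy–Schwarz,
$$q=\frac1T\sum_{t=1}^Tq_t\ge\frac12-\sqrt{\frac\Delta{2T}}\ge\frac14.$$

The output law is $\nu=\mathrm{Law}(x_S\mid s_S=\textsf{rest})$. By (7) and convexity, $\mathsf{KL}(\mathrm{Law}(x_S,s_S)\|\pi^\star\otimes\mathsf U)\le\Delta$. By the chain rule, this divergence is at least $q\,\mathsf{KL}(\nu\|\pi^\star)$. ∎

We record two tools for later use. Put $G(x)=B_1+B_0\|\nabla F(x)\|$, so that $\|h(\cdot,x)\|_{\mathcal H}\le G(x)$. Under $\Pi$ and given $x$, the vector $v(x)$ is centered Gaussian with covariance $\sum_{j\le m}e_j(x)^2I\preceq B_0^2I$. Lemmas 2 and 6 and inequality (5) thus give
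$$\mathbb E\|\nabla F(x_t)\|^2\le4L(\Delta+d),\qquad\mathbb E\|v_t(x_t)\|^2\le4B_0^2(\Delta+d).$$
Consequently,
$$\mathbb E[G(x_t)^2]\le\xi^2,\qquad\sqrt L\,\mathbb E\|v_t(x_t)\|\le\xi.\tag{8}$$

Next, the survival function of an exponential time of mean $\gamma$ is $\gamma$ times its density. Hence, for every nonnegative function $\psi$ of the state,
$$\mathbb E\int_{\text{epoch }t}\psi\,du=\gamma\,\mathbb E[\psi(x_t,v_t,s_t)].\tag{9}$$
By linearity, this also holds for integrable $V$-valued $\psi$.

### B.3 Counting Queries: Proof of Lemma 3

An epoch begins with one query. The remaining queries are of three kinds.

**Queries Triggered by Distance.** Each requires the particle to travel at least $L^{-1/2}$ since the previous query. By (8) and (9), their expected number is at most
$$\sqrt L\,\mathbb E\int_{\text{epoch}}\|v(x)\|\,du\le\gamma\xi=1.$$

**Rejected Proposals.** These occur at rate $\bar r-p_+$ in mode $\textsf{move}$. By (3) and the preceding display, their expected number is at most $2$.

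**Accepted Proposals.** Each starts a resting period with $p>0$. Let $H=\|Ph(\cdot,x)\|_{\mathcal H}$, which is constant during this period. Since $\dot p=-H^2$, the return rate after time $u$ is at most $H^2u$. Independently, the epoch ends at rate $1/\gamma$.

Set $\Lambda=H+1/\gamma$. Given the past, the period lasts at least $1/\Lambda$ with probability at least
$$\exp\Big(-\frac{H^2}{2\Lambda^2}-\frac1{\gamma\Lambda}\Big)\ge e^{-1}.$$
So the integral of $G(x)+1/\gamma$ over the period has conditional expectation at least $e^{-1}$. The periods are disjoint. By (8) and (9), their expected number is at most
$$e\,\mathbb E\int_{\text{epoch}}\big(G(x)+1/\gamma\big)\,du\le e(\gamma\xi+1)=2e.$$

The total is at most $4+2e<10$. ∎

### B.4 Proof of Theorem 1

An attempt costs at most $10T$ in expectation and succeeds with probability $q\ge1/4$. Attempts are independent, so Wald's identity bounds the total cost by $40T$. The KL bound is part of Lemma 2.

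The field changes only in mode $\textsf{rest}$, and $\mathbb Ev_0=0$. By (9),
$$\mathbb Ev_T=-\gamma\sum_{t=1}^T\mathbb E\big[Ph(\cdot,x_t)\mathbf 1\{s_t=\textsf{rest}\}\big]=-\gamma Tq\,Ph_\nu.$$
Apply (5) with reference measure $\Pi$ and $\psi(x,v)=\langle\mathbb Ev_T,v\rangle_{\mathcal H}$. This gives $\|\mathbb Ev_T\|_{\mathcal H}^2\le\Delta+\frac12\|\mathbb Ev_T\|_{\mathcal H}^2$. Therefore
$$\|Ph_\nu\|_{\mathcal H}\le\frac{\sqrt{2\Delta}}{\gamma Tq}\le\frac{4\sqrt2\,\xi\sqrt\Delta}{T}.\tag{10}$$

It remains to choose $m$. Let $P_0$ be the projection of $\mathcal H_0$ onto $\mathrm{span}(e_1,\dots,e_m)$, and put
$$\delta_m(x)=\max\Big\{\frac{\|(I-P_0)k(\cdot,x)\|_{\mathcal H_0}}{B_0},\ \frac{\|(I-P)\nabla_2k(\cdot,x)\|_{\mathcal H}}{B_1}\Big\}.$$
Then $0\le\delta_m\le1$ and $\delta_m\to0$ pointwise. By dominated convergence, all large $m$ satisfy
$$\int\big(e^{288T^2\delta_m(x)^2}-1\big)\,e^{d_2-d_1\|x\|^\alpha}\,dx\le1.\tag{11}$$
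For such $m$, Assumption 2 and (5) give $288T^2\,\mathbb E[\delta_m(x_t)^2]\le\Delta+\log2\le2\Delta$.

We have $\|(I-P)h(\cdot,x)\|_{\mathcal H}\le\delta_m(x)G(x)$, and $\nu\le4\,\mathrm{Law}(x_S)$ as measures. Cauchy–Schwarz and (8) yield
$$\|(I-P)h_\nu\|_{\mathcal H}\le4\cdot\frac{\sqrt\Delta}{12T}\cdot\xi.$$
Adding (10) proves the theorem, since $4\sqrt2+\frac13<6$. ∎

### B.5 Random Features: Proof of Proposition 1

We use random Fourier features [18]. The case $k=0$ is trivial. Otherwise, Bochner's theorem gives $k(x,y)=\int\cos\langle\omega,x-y\rangle\,d\Omega(\omega)$ for a nonzero finite symmetric measure $\Omega$.

Let $\kappa(\omega)=B_0^{-2}+B_1^{-2}\|\omega\|^2$. Assumption 3 implies $c:=\int\kappa\,d\Omega\le2$. Draw $n=T^4$ independent frequencies from $\kappa\,d\Omega/c$, and set
$$\hat k(x,y)=\frac cn\sum_{j=1}^n\frac{\cos\langle\omega_j,x-y\rangle}{\kappa(\omega_j)}.$$
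This kernel has rank at most $2n$ and satisfies Assumption 3 with constants $\sqrt2B_0$ and $\sqrt2B_1$.

Run Algorithm 1 with $\hat k$, taking $V$ to be its whole product RKHS and $\gamma=1/(\sqrt2\xi)$. Keep the frequencies fixed across attempts, and let $\hat\nu$ be the output law given the frequencies. Lemmas 2 and 3, (8) and (10) do not use Assumption 2. They give cost at most $40T$ and
$$\mathsf{KL}(\hat\nu\|\pi^\star)\le4\Delta,\qquad\mathbb E_{\hat\nu}[G^2]\le4\xi^2,\qquad\mathsf{KSD}_{\hat k}^2(\hat\nu)\le\frac{64\xi^2\Delta}{T^2}.$$

We now compare the two kernels. Let $\psi_\omega(x)=e^{i\langle\omega,x\rangle}(\nabla F(x)-i\omega)$. Then $\|\psi_\omega(x)\|^2\le\kappa(\omega)G(x)^2$, and
$$\langle h(\cdot,x),h(\cdot,y)\rangle_{\mathcal H}=\int\mathrm{Re}\,\langle\psi_\omega(x),\psi_\omega(y)\rangle_{\mathbb C^d}\,d\Omega(\omega).$$
Write the difference between this expression and its analogue for $\hat k$ as $c\,G(x)G(y)Y(x,y)$. For fixed $x,y$, the variable $Y(x,y)$ is a centered average of $n$ independent variables with values in $[-1,1]$. Hoeffding's lemma and Lemma 6 give $\mathbb Ee^{nY(x,y)^2/4}\le\sqrt2$.

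Apply (5) to $\hat\nu^{\otimes2}$ and $(\pi^\star)^{\otimes2}$, and average over the frequencies using Jensen's inequality:
$$\mathbb E\int Y^2\,d\hat\nu^{\otimes2}\le\frac4n\big(8\Delta+\log\sqrt2\big)\le\frac{36\Delta}n.$$
By Cauchy–Schwarz,
$$\mathbb E[\mathsf{KSD}^2(\hat\nu)]\le\frac{64\xi^2\Delta}{T^2}+8\xi^2\sqrt{\frac{36\Delta}n}\le\frac{112\,\xi^2\Delta}{T^2}.$$
The output law is $\nu=\mathbb E\hat\nu$. Convexity of KSD and KL completes the proof. ∎

## C Analysis of the Lower Bound

We use the parameters of Section 7. Note that $\sigma^{-d}=\epsilon\lambda^d$ and $R/b=e^\lambda/(4a\lambda^{3/2})$. By taking $\lambda_0$ large, we may assume $\lambda\ge60$, $\sigma>a$ and $R\ge16b$.

### C.1 Properties of the Hard Instances

The function $W$ vanishes outside $\mathcal B(4b)$ and takes values in $[-3b^2,0]$. Almost everywhere, its Hessian has eigenvalues $w'(r)$ and $w(r)/r$ at radius $r$, and these lie in $[-1,1]$. The function $U$ is convex and $1$-smooth, and it vanishes on $\mathcal B(R)\supset\mathcal B(\theta,4b)$. Every hard potential $F$ is therefore $1$-smooth, and $\nabla F(0)=0$.

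We have $U(x)\ge\|x\|^2/4-R^2/2$. Since also $U\ge U/\sigma^2$,
$$\int e^{-U/2}\le e^{d/4}(8\pi\sigma^2)^{d/2}\le(7\sigma)^d\le e^\ell.$$
Let $\Delta=3b^2+\ell=(48a^2+1)\ell$ and $Z=\int e^{-F}$. On $\mathcal B(\sqrt d)$, which has volume at least $1$, we have $F\le0$. Thus
$$1\le Z\le\int e^{U/2-F}\le e^\Delta.\tag{12}$$
It follows that $\mathsf{KL}(\mu_0\|\pi^\star)\le\log Z\le\Delta$, and that
$$-\log\pi^\star(x)\ge\frac{\|x\|^2}4-\frac{R^2}2-3b^2\ge\frac{\|x\|^2}4-d\,\epsilon^{-2/d}.$$
All hard instances therefore belong to the class (4), with $C_0=48a^2+1$.

### C.2 The Stein Certificate: Proof of Lemma 4

Let $\zeta\sim\mathcal N(0,I)$ and define
$$J(y)=\frac12\int_{a^2}^{\sigma^2}\nabla\phi_t(y)\,dt,\qquad\chi(y)=\mathbb P(\|y+a\zeta\|>2b),\qquad g_\theta(x)=(\chi J)(x-\theta).$$
The field $J(y)$ is a nonnegative multiple of $-y$. By the heat equation, $\nabla\cdot J=\phi_{\sigma^2}-\phi_{a^2}$. Since $d\ge2$ and $a\ge1$, we also have $\|J\|\le\frac12\int_1^\infty t^{-3/2}\,dt=1$.

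**Pointwise Bound.** Let $y=x-\theta$. Convexity of $U$ and $\nabla U(\theta)=0$ imply $\langle J(y),\nabla U(x)\rangle\le0$. Expanding the Stein operator gives
$$\mathcal Tg_\theta(x)\ge\chi\phi_{\sigma^2}-\chi\phi_{a^2}+\|J\|\big(\chi\,w(\|y\|)-\|\nabla\chi\|\big),\tag{13}$$
where the functions on the right are evaluated at $y$.

Markov's inequality and Lemma 6 give
$$\mathbb P(\|\zeta\|\ge b/a)\le2^{d/2}e^{-4\ell}\le\epsilon^2.$$
Hence $\chi\le\epsilon^2$ when $\|y\|\le b$, and $1-\chi\le\epsilon^2$ when $\|y\|\ge3b$. Moreover, $\phi_{a^2}\le1$ everywhere and $\phi_{a^2}\le e^{-8\ell}$ when $\|y\|\ge b$. Thus $\chi\phi_{a^2}\le\epsilon$ everywhere.

Let $A=\{\|y+a\zeta\|>2b\}$. Then
$$\nabla\chi=a^{-1}\mathbb E[\zeta\mathbf 1_A]=-a^{-1}\mathbb E[\zeta\mathbf 1_{A^c}].$$
Applying Cauchy–Schwarz in each unit direction gives $\|\nabla\chi\|\le\sqrt{\min\{\chi,1-\chi\}}$. This is at most $\epsilon$ unless $b\le\|y\|\le3b$. On that shell $w(\|y\|)=b$, and every unit vector $n$ satisfies
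$$\mathbb E[\langle n,\zeta\rangle\mathbf 1_A]\le b\,\mathbb P(A)+\mathbb E(\zeta_1-b)_+\le b\chi+e^{-b^2/2}.$$
So $\|\nabla\chi\|\le\chi\,w(\|y\|)+\epsilon$ everywhere, and (13) becomes
$$\mathcal Tg_\theta(x)\ge\chi(y)\phi_{\sigma^2}(y)-2\epsilon.$$

If $x\in\mathcal B(2R)\setminus\mathcal B(\theta,4b)$, then $\chi(y)\ge1/2$ and $\|y\|\le5R/2$. In that case,
$$\phi_{\sigma^2}(y)\ge(2\pi\sigma^2)^{-d/2}e^{-25d/8}\ge(60\sigma)^{-d}=\epsilon(\lambda/60)^d.$$
This proves the pointwise bound.

**Norm Bound.** Write $k_u(x,y)=e^{-u\|x-y\|^2}$ and $\hat f(\omega)=\int f(x)e^{-i\langle\omega,x\rangle}dx$. The Fourier transform of $k_u(\cdot,0)$ is $(\pi/u)^{d/2}e^{-\|\omega\|^2/(4u)}$. Hence $k_u-2^{-d/2}k_{u_0}$ is positive definite for $u\in[u_0,2u_0]$. So is $k-c_dk_{u_0}$, where $c_d=2^{-d/2}\rho([u_0,2u_0])$.

By Aronszajn's inclusion theorem [21], the RKHS norm for $k$ is at most $c_d^{-1/2}$ times the norm for $k_{u_0}$. By [20, Theorem 10.12], the square of the latter norm is
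$$(2\pi)^{-d}(u_0/\pi)^{d/2}\int\|\hat f(\omega)\|^2e^{\|\omega\|^2/(4u_0)}\,d\omega.$$
Since $a^2\ge1/u_0$, we obtain
$$\|f\|_{\mathcal H}\le C^d\,\big\|e^{a^2\|\omega\|^2/8}\hat f\big\|_{L^2}.\tag{14}$$

Direct integration gives
$$\|\hat J(\omega)\|=\frac{e^{-a^2\|\omega\|^2/2}-e^{-\sigma^2\|\omega\|^2/2}}{\|\omega\|}\le e^{-a^2\|\omega\|^2/2}\min\{\|\omega\|^{-1},\sigma\}.$$
Inside the minimum, bound $\|\omega\|$ below by the norm of its first two coordinates. Then
$$\begin{aligned}\big\|e^{a^2\|\omega\|^2/4}\hat J\big\|_{L^2}^2&\le(2\pi)^{d/2}\int_0^\infty e^{-r^2/2}\min\{r^{-2},\sigma^2\}\,r\,dr\\&\le(2\pi)^{d/2}(2+\log\sigma)\le C^d\lambda.\end{aligned}$$
Since $1-\chi=\mathbf 1_{\mathcal B(2b)}*\phi_{a^2}$, we also have
$$\big\|e^{a^2\|\omega\|^2/4}\,\widehat{1-\chi}\big\|_{L^1}\le\mathrm{vol}(\mathcal B(2b))\,(4\pi)^{d/2}\le C^d\lambda^{d/2}.$$

Now write $\chi J=J-(1-\chi)J$. The Fourier transform of the product is a convolution, and $\|\omega\|^2\le2\|\omega-\omega'\|^2+2\|\omega'\|^2$. Young's convolution inequality and (14) therefore give $\|\chi J\|_{\mathcal H}\le C^d\lambda^{(d+1)/2}$. Translation by $\theta$ does not change the norm. ∎

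### C.3 Localization: Proof of Lemma 5

**Under the KL Requirement.** By (5) and (12), $\mathbb E_\nu[U/2]\le5\Delta$. Outside $\mathcal B(2R)$ we have $U\ge R^2/2$. Hence, for large $\lambda$,
$$\nu(\mathcal B(2R)^c)\le\frac{20\Delta}{R^2}\le\frac{C\lambda}{\sigma^2}\le\frac14.$$

**For IMQ Kernels.** We use a coercive test function, as in [9]. Here $\rho$ has density $\rho(u)=u^{\beta-1}e^{-c^2u}/\Gamma(\beta)$. Let $D_u$ be the KSD of $\nu$ for the kernel $k_u$. The squared KSD is linear in the kernel, so $\mathsf{KSD}^2(\nu)=\int D_u^2\,\rho(u)\,du$. Define
$$f(x)=-\frac{x}{R^2+\|x\|^2}=-\int_0^\infty e^{-uR^2}\,xe^{-u\|x\|^2}\,du.$$
The field $xe^{-u\|x\|^2}=\nabla_2k_u(x,0)/(2u)$ has squared norm $d/(2u)$ in the product RKHS of $k_u$. Fubini's theorem applies to $\mathbb E_\nu[\mathcal Tf]$ because $\|\nabla F_\theta(x)\|\le\|x\|$. By Cauchy–Schwarz,
$$\begin{aligned}\mathbb E_\nu[\mathcal Tf]&\le\int_0^\infty e^{-uR^2}\sqrt{\frac d{2u}}\,D_u\,du\\&\le\epsilon\Big(\frac{d\,\Gamma(\beta)}2\int_0^\infty u^{-\beta}e^{-(2R^2-c^2)u}\,du\Big)^{1/2}\le C\sqrt d\,\epsilon.\end{aligned}$$
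The last step uses $\beta<1$ and $2R^2-c^2\ge1$, which holds for large $\lambda$.

We next bound $\mathcal Tf$ from below. We have $\nabla\cdot f\ge-d/R^2=-\sigma^{-2}$ and $|\langle f,\nabla W(\cdot-\theta)\rangle|\le b/R$. Finally,
$$-\langle f(x),\nabla U(x)\rangle=\frac{\|x\|(\|x\|-R)_+}{R^2+\|x\|^2}\ge\frac25\,\mathbf 1\{\|x\|>2R\}.$$
Therefore
$$\tfrac25\,\nu(\mathcal B(2R)^c)\le C\sqrt d\,e^{-\lambda d}+\sigma^{-2}+b/R.$$
The right side tends to zero as $\lambda\to\infty$, uniformly in $d\ge2$. ∎

### C.4 Proof of Theorem 2

Consider an algorithm of cost $N<\infty$ that meets the requirements of the theorem. Let $\nu_\theta$ be its output law on $F_\theta$. Lemma 4 and the inequality $\mathbb E_{\nu_\theta}[\mathcal Tg_\theta]\le\epsilon\|g_\theta\|_{\mathcal H}$ give
$$\nu_\theta\big(\mathcal B(2R)\setminus\mathcal B(\theta,4b)\big)\le2\Big(\frac{60}\lambda\Big)^d\big(C^d\lambda^{(d+1)/2}+2\big)\le(C\lambda^{-1/4})^d\le\frac14.$$
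Here we used $d\ge2$. With Lemma 5, we conclude that
$$\nu_\theta(\mathcal B(\theta,4b))\ge\frac12\qquad\text{for every }\theta\in\Theta.\tag{15}$$

Run the algorithm on $U$, and let $Q$ consist of its query points and its output. Since $U$ belongs to the class, $\mathbb E|Q|\le N+1$. Independently, draw $\theta$ uniformly from $\Theta$. As $\mathrm{vol}(\Theta)\ge\frac12\mathrm{vol}(\mathcal B(R/2))$, a union bound gives
$$\mathbb P\big(Q\cap\mathcal B(\theta,4b)\ne\emptyset\big)\le2(N+1)(8b/R)^d.$$

Suppose $Q$ misses $\mathcal B(\theta,4b)$. The run on $F_\theta$ with the same random seed then receives the same answers. It returns the same output, which lies outside that ball. Comparing with (15),
$$N+1\ge\frac14\Big(\frac R{8b}\Big)^d=\frac1{4\epsilon}\big(32a\lambda^{3/2}\big)^{-d}\ge\frac2\epsilon\,\lambda^{-2d}$$
for large $\lambda$. Since $\epsilon^{-1}\lambda^{-2d}=(e^\lambda/\lambda^2)^d\ge1$, we obtain $N\ge\epsilon^{-1}\lambda^{-2d}$. ∎

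### C.5 Proof of Proposition 2

In this proof $C$ depends on $d,L,A_1$. Integration by parts gives
$$h_{\nu_M}=\frac1M\sum_{j=1}^M\int k(\cdot,y)\big(\nabla F(y)-4^{-j}y\big)\,\phi_{4^j}(y)\,dy.$$
The vector in parentheses has norm at most $C(1+\|y\|)$. For independent $X_i\sim\mathcal N(0,4^iI)$ and $X_j'\sim\mathcal N(0,4^jI)$, it follows that
$$\mathsf{KSD}^2(\nu_M)\le\frac C{M^2}\sum_{i,j=1}^M\mathbb E\,\frac{(1+\|X_i\|)(1+\|X'_j\|)}{\|X_i-X'_j\|^2}.$$
A standard Gaussian $\zeta$ satisfies $\mathbb E\|\zeta\|^{-5/2}<\infty$ when $d\ge3$. Hölder's inequality with exponents $5$ and $5/4$ then bounds each expectation by
$$\frac{C\,2^{i+j}}{4^i+4^j}\le C\,2^{-|i-j|}.$$
Summing over $i$ and $j$ proves the claim. ∎

## D Literature Review

**Dynamics.** Auxiliary variables driven by Stein transforms of vector fields go back to the thermostats of Kusnezov, Bulgac and Bauer [10]. Gaussian invariant laws for the memory of a self-repelling diffusion appear in [11], and Ye, Ren and Liu [12] use past samples in an SVGD-type force. Positive-part switching rates and thinning are standard for piecewise deterministic samplers [13]. Exact jump versions of Hamiltonian dynamics are developed in [14], and [15] relates self-repellent walks to event chains. Bounding an average of gradients, rather than an average of their norms, is central to the online-to-non-convex conversion of [16]. To our knowledge, the KSD guarantee and query analysis of Theorem 1 are new.

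**Lower Bounds.** The closest result is the hidden-bump lower bound of Chewi et al. [8] for Fisher information. It does not imply Theorem 2, because small KSD is a weaker requirement than small Fisher information. Lemma 4 supplies the missing step. Recent minimax results for KSD, such as [22], concern estimating the discrepancy from given samples, rather than the number of queries needed to generate a sample.
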